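# Decoupled Desensitization: The Optimal Mechanism and Sample Complexity of Tree Boosting under Distance-Based LDP

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated tree boosting under distance-based local differential privacy (dLDP), the feature holders randomize their data once, and the label holder trains on the result. Existing work designs particular mechanisms but does not determine the best achievable accuracy.

We prove a decoupling theorem for every privacy metric on a finite domain. When $k$ relevant features are hidden among $\mathrm{poly}(k)$ others, any mechanism that randomizes the whole record jointly is matched in Fisher information, up to a factor $1+o(1)$, by one that randomizes each feature separately. This characterizes one-shot dLDP learning for models built from threshold tests, and shows that a single mechanism is near-optimal for all of them.

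We then determine the exact exponential price of depth. With $\kappa=\coth^2(\epsilon/2)$, each additional level multiplies the sample complexity by $1+\kappa$ for one tree and by $\kappa(1+\kappa)$ for least-squares boosting. For fixed depth $L$ and small $\epsilon$, one tree needs $\Theta(\epsilon^{-2L})$ records, while the order-preserving Global-map mechanism of OpBoost needs $\Omega(\epsilon^{-3L})$ on large domains, ignoring logarithmic factors.

## 1 Introduction

In vertical federated learning, several parties hold different features of the same records, and one party holds the labels. Li et al. [1] proposed OpBoost for training boosted trees in this setting without cryptography. Each feature value is desensitized once under dLDP, which protects nearby values more strongly than distant ones. They design three mechanisms, tune their output distributions, and evaluate how much order survives.

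Behind that design lies a question that remains unanswered: *which desensitization is best for learning trees, and how many records does it need?*

The difficulty is that dLDP allows far more than independent noise. A mechanism that sees a whole record may release a noisy parity of $k$ binary features. This retains a fraction $1/\kappa$ of the information about that parity, whereas independent randomized response retains $1/\kappa^{k}$. Lower bounds for ordinary LDP [2, 3] do not settle the matter, because they depend on the budget of the whole record, which here grows with the number of features. Lower bounds for separately randomized features [4, 5] exclude such mechanisms by assumption.

**Observation.** A one-shot mechanism must be chosen before anyone knows which features the model will use. It can correlate its noise on a few tuples of features, but privacy prevents it from doing so usefully on most tuples. De Finetti theorems [6] express this kind of independence with an inverse-polynomial additive error. The information about a deep tree is exponentially small, so we need a *multiplicative* comparison that holds for every data distribution.

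**Contribution.** Our results are as follows.

***A decoupling theorem.*** Theorem 5.1 provides this comparison for every finite privacy metric. On binary features, it says that independent randomized response is asymptotically optimal, including the leading constant.

***A characterization of learning.*** Theorem 5.4 expresses the sample complexity of threshold models through a bias–variance program for randomized response. No optimization over mechanisms remains.

***Tight bounds for trees and boosting.*** Table 1 lists the consequences. The lower bounds allow joint, label-dependent mechanisms and arbitrary predictors. The upper bounds all use the same per-feature mechanism.

| Models to compete with | Records for excess risk $\alpha$ | Gap between our bounds |
|---|---|---|
| One tree of depth $L$ | $(1+\kappa)^L/\alpha^2$ | $L\log(rm)$ |
| Least-squares boosting, any number of depth-$L$ trees | $(\kappa+\kappa^2)^L/\alpha^2$ | $L^2\log(rm)$ |
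| Majority vote of $T$ depth-$L$ trees | $\kappa^{TL}/\alpha^2$ | $T^22^L\log(rm/\alpha)$ |
| One tree with $s$ leaves, for fixed $\epsilon,\alpha$ | $\exp(\tilde\Theta(s^{1/3}))$ | $\log(rm)$ |

*Table 1: Sample complexity for $r$ features with $m$ values each, when $r$ exceeds a polynomial threshold and $\alpha$ is small enough.*

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, $m\ge2$, and
$$\rho=\tanh(\epsilon/2),\qquad \kappa=\rho^{-2}.$$

### 2.1 Distance-Based Local Differential Privacy

**Definition 2.1** (*Metric privacy* [7]). Let $d$ be a metric on $[m]$ with smallest nonzero distance $\epsilon$ and diameter $\Delta$. A mechanism $M$ on $[m]^r$ is *$d$-private* if, for all inputs $x,x'$ and outputs $o$,
$$M(o\mid x)\le e^{\sum_j d(x_j,x'_j)}\,M(o\mid x').$$
It is *$\epsilon$-dLDP* if this holds for $d(v,v')=\epsilon|v-v'|$.

Desensitizing each feature with budget $\epsilon$ gives this guarantee. Other metrics cover categorical features and the partition-dLDP of [1]. We write sums over outputs. For continuous outputs, replace them by integrals of densities.

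### 2.2 Information in a Desensitized Record

For a channel $W$ and a signed measure $\psi$, put $(W\psi)(o)=\sum_zW(o\mid z)\psi(z)$.

**Definition 2.2.** For a nonzero measure $Q\ge0$ and a signed measure $\psi$, let
$$I(W;Q,\psi)=\sum_o\frac{(W\psi)(o)^2}{(WQ)(o)}.$$

For distributions $P,Q$ and $\psi=P-Q$, this is $\chi^2(WP\,\|\,WQ)$. If $\psi$ is the derivative of a parametric family at $Q$, it is the Fisher information of the output. By Cauchy–Schwarz, post-processing cannot increase $I$.

Randomized response $\mathsf R$ maps $z\in\{\pm1\}^k$ to independent signs $U_j$ with $\mathbb E U_j=\rho z_j$. For a function $g$, we write $(\mathsf Rg)(z)=\mathbb E[g(U)\mid z]$.

### 2.3 Trees and Boosting

The *threshold bits* of $x\in[m]^r$ are $\theta_{j,v}(x)=+1$ if $x_j>v$ and $-1$ otherwise, for $j\in[r]$ and $v\in[m-1]$. A tree tests threshold bits, with no bit repeated on a path. A *cell* is the indicator of a conjunction of at most $L$ literals on distinct bits.

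Let $\mathcal T_L$ be the class of trees of depth at most $L$ with leaves in $\{\pm1\}$. Its labels are $Y\in\{\pm1\}$, and its risk is $\Pr[h(X)\ne Y]$.

Let $\mathcal E_L$ be the convex hull of trees of depth at most $L$ with leaves in $[-1,1]$. Its labels are $Y\in[-1,1]$, and its risk is $\mathbb E(h(X)-Y)^2$.

## 3 System Overview

### 3.1 Architecture

The records $(X_i,Y_i)$, $i\in[n]$, are drawn independently from an unknown distribution. As in [1], Party A holds the labels, and the members of Party B hold the features.

### 3.2 Execution Workflow

A *one-shot protocol* first fixes mechanisms $M_1,\dots,M_n$, possibly using public randomness. Each $M_i(\cdot\mid x,y)$ must be $\epsilon$-dLDP in $x$ for every $y$. The mechanisms are applied independently to their records. Party A's *view* consists of the labels, the outputs and the public randomness. From it, Party A computes any predictor $h$.

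Thus a mechanism may see all features of its record and even the label. Our algorithms use neither ability.

**Definition 3.1.** The sample complexity $n^*(\mathcal F,\alpha)$ is the least $n$ for which some one-shot protocol satisfies, under every distribution,
$$\mathbb E\Big(\mathrm{Risk}(h)-\min_{f\in\mathcal F}\mathrm{Risk}(f)\Big)_+\le\alpha .$$

## 4 Proposed Algorithms

### 4.1 Desensitization

We use the range-query mechanism of Xiang et al. [8].

> **Algorithm 1: Threshold randomized response.** For each threshold bit of the record, release an independent sign $U_{j,v}$ with mean $\rho\,\theta_{j,v}(x)$.

Changing a feature by $t$ changes $t$ bits, and $(1+\rho)/(1-\rho)=e^\epsilon$. Hence Algorithm 1 is $\epsilon$-dLDP.

### 4.2 Debiased Training

For a multilinear polynomial $F$ in the threshold bits, put $\tilde F(U)=F(U/\rho)$. By independence, $\tilde F(U)$ is an unbiased estimate of $F(\theta(x))$.

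A split multiplies the estimate of a cell by one of the two factors $(1\pm U_{j,v}/\rho)/2$. Their absolute values sum to $\sqrt\kappa$, and their squares sum to $(1+\kappa)/2$. So the leaf cells $e$ of any tree of depth at most $L$ satisfy
$$\sum_e|\tilde e(U)|\le\kappa^{L/2},\qquad \sum_e\tilde e(U)^2\le\Big(\frac{1+\kappa}2\Big)^L. \tag{1}$$

To learn one tree, Party A maximizes $\sum_iY_i\tilde f(U_i)$ over $\mathcal T_L$.

For boosting, let $f|_e$ be the tree $f$ with the bits of $e$ fixed so as to satisfy $e$. Then $ef=e\cdot f|_e$, and the two factors use disjoint bits. This gives unbiased gradient statistics for a Frank–Wolfe iteration [9].

> **Algorithm 2: Debiased boosting.** Set $f_1=0$ and $G_0=0$. For $t=1,\dots,n$:
> 1. For every cell $e$, set $G_t(e)=G_{t-1}(e)+\tilde e(U_t)\big(\widetilde{f_t|_e}(U_t)-Y_t\big)$.
> 2. Let $f_{t+1}\in\mathcal T_L$ minimize $\sum_ef(e)G_t(e)$, where $e$ ranges over the leaves of $f$ and $f(e)$ is the leaf value.
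>
> Output the average of $f_1,\dots,f_{n+1}$.

Dynamic programming over cells performs each tree search in time $(rm)^{O(L)}$.

## 5 Theoretical Analysis

### 5.1 Optimality of Independent Desensitization

Divide $kb$ features into $k$ blocks of size $b$. A *placement* $S\in[b]^k$ selects one feature from each block. Given $z\in[m]^k$, put $z$ on the selected features and fill the others with independent uniform values. Let $M_S$ be the channel that does this and then applies $M$.

**Theorem 5.1** (*Decoupling*). For every $d$-private mechanism $M$ on $[m]^{kb}$, there is a random tuple $(W_1,\dots,W_k)$ of $d$-private mechanisms on $[m]$ with the following property. Simultaneously for all $Q$ and $\psi$ on $[m]^k$,
$$\mathbb E_S\,I(M_S;Q,\psi)\le\exp\!\Big(\frac{2\kappa m^5e^{3\Delta}k^{3/2}}{\sqrt b}\Big)\;\mathbb E\,I(W_1\otimes\dots\otimes W_k;Q,\psi),$$
where $S$ is uniform.

*Proof.* See Appendix A.1. ∎

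The left side is the information available to an analyst who is told $S$. The right side is achieved by parties who share public randomness but never see each other's features. For a fixed metric, the factor tends to one when $b/k^3\to\infty$.

Now identify the values $\{1,2\}$ with $\{-1,+1\}$, and put
$$r_0(k)=k\,\lceil10^4\kappa^2e^{6\epsilon}k^3\rceil .$$
For $r\ge r_0(k)$, we plant a distribution $D$ on $\{\pm1\}^k\times\{\pm1\}$ as above. We use binary fillers and $b=r_0(k)/k$, and keep any further features constant.

**Corollary 5.2.** Let $D,D'$ be two such distributions, with both labels possible under $D$. For every one-shot protocol,
$$\mathbb E_S\,\mathrm{KL}(\text{view under }D'\,\|\,\text{view under }D)\le2n\,\chi^2(\mathsf RD'\,\|\,\mathsf RD),$$
where $\mathsf R$ acts on the $k$ features only.

*Proof.* See Appendix A.2. ∎

### 5.2 Sample Complexity of Threshold Models

Let $\mathcal B$ be a set of $\pm1$-valued functions, each of at most $k$ bits, that is closed under $f\mapsto-f$. Let $\mathcal F$ contain every classifier obtained by feeding distinct threshold bits to a member of $\mathcal B$.

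**Definition 5.3.** The *debiasing cost* is $V(a)=\max_{f\in\mathcal B}V(f,a)$, where
$$V(f,a)=\min\big\{\|\mathsf R(g^2)\|_\infty:\ \|\mathsf Rg-f\|_\infty\le a\big\}.$$

**Theorem 5.4** (*Characterization*). For $0<\alpha\le1/2$ and $r\ge r_0(k)$,
$$c\,\frac{V(20\alpha)}{\alpha^2}\le n^*(\mathcal F,\alpha)\le C\,\frac{V(\alpha/4)}{\alpha^2}\,\ln\frac{|\mathcal F|}{\alpha}.$$
The upper bound holds for every $r$ and uses Algorithm 1.

*Proof.* See Appendix A.3. ∎

### 5.3 The Price of Depth

The factor $\ln|\mathcal T_L|$ is itself exponential in $L$, so finding the exact base requires a finer argument.

**Theorem 5.5** (*Trees and boosting*).

(a) If $\alpha\le c/\sqrt L$ and $r\ge r_0(L)$, then
$$c\,\frac{(1+\kappa)^L}{\alpha^2}\le n^*(\mathcal T_L,\alpha)\le C\,\frac{(1+\kappa)^L\,L\ln(rm)}{\alpha^2}.$$

(b) If $\alpha\le c/L$ and $r\ge r_0(\lceil1/\alpha\rceil)$, then
$$c\,\frac{\kappa^L(1+\kappa)^L}{L\alpha^2}\le n^*(\mathcal E_L,\alpha)\le C\,\frac{\kappa^L(1+\kappa)^L\,L\ln(rm)}{\alpha^2}.$$

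The algorithms of Section 4 attain the upper bounds for every $r$.

*Proof.* See Appendices A.4 and A.5. ∎

Both bases tend to $2$ as $\epsilon\to\infty$. At $\epsilon=1$ they are about $5.7$ and $26.6$. Boosting costs more because it must also learn the correlations between trees.

## 6 Analytical Evaluation

### 6.1 Votes and Leaf-Limited Trees

**Corollary 6.1.**

(a) Let $T$ be odd, $\alpha\le1/(60\sqrt T)$ and $r\ge r_0(TL)$. For majority votes of $T$ trees from $\mathcal T_L$,
$$c\,\frac{\kappa^{TL}}{T\alpha^2}\le n^*\le C\,\frac{\kappa^{TL}\,T2^L\ln(rm/\alpha)}{\alpha^2}.$$

(b) Fix $\epsilon$ and $\alpha\le1/100$, and let $r\ge r_0(s)$. For classification trees with at most $s$ leaves,
$$e^{\Omega(s^{1/3})}\le n^*\le e^{O(s^{1/3}\ln^{2/3}s)}\ln(rm).$$

*Proof.* See Appendix A.6. ∎

The exponent $1/3$ comes from noisy population recovery [10, 11]. What is new in (b) is that no dLDP mechanism can improve it.

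### 6.2 Comparison with Global-map

Global-map [1] sends $x$ to $o\in[m]$ with probability proportional to $e^{-\epsilon|x-o|/2}$.

**Theorem 6.2.** Let $m\ge3$, $\epsilon\le1$, $r\ge L$ and $\alpha\le7^{-L}/10$. If every feature is desensitized by Global-map, then any learner for $\mathcal T_L$ needs
$$n\ge\frac c{\alpha^2}\Big(\frac{\min\{m,1/\epsilon\}}{9\epsilon^2}\Big)^L .$$

*Proof.* See Appendix A.7. ∎

This holds even if Party A receives the desensitized values as well as their ranks. For small $\epsilon$ and $m\ge1/\epsilon$, the base has order $\epsilon^{-3}$, against the optimal $1+\kappa\sim4\epsilon^{-2}$.

## 7 Discussion

### 7.1 Multiple Features Desensitization

Some lower bound on the number of features is necessary. On binary features, consider releasing, for each $i\in[b]$, a randomized response of the parity of the $i$th features of all blocks. This is $\epsilon$-dLDP. Take $Q$ uniform and $\psi(z)=Q(z)\prod_jz_j$. The average information is $\kappa^{-1}b^{1-k}$, while $\mathsf R$ gives $\kappa^{-k}$.

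Joint noise therefore wins by a factor $(\kappa/b)^{k-1}$ when $b<\kappa$. We have not optimized the polynomial $r_0$.

### 7.2 Scope of the Bounds

The sample complexities are worst-case bounds. They do not contradict good performance on benign datasets such as those in [1]. The lower bounds concern one-shot, per-record mechanisms, and do not cover interaction or mechanisms that pool records. Algorithm 1 sends $m-1$ bits per feature value, so it is best suited to binned features.

## 8 Related Works

**Distance-based privacy.** Metric privacy was introduced in [7]. Xiang et al. [8] gave Algorithm 1 and its unbiased range-query estimates. Ghazi et al. [12] study per-attribute privacy in the central model. Kairouz et al. [4] prove that randomized response is optimal when each party holds one bit. Amorino and Gloter [5] obtain minimax rates when each component has its own channel. In these last two works, separation of the features is an assumption. Theorem 5.1 shows that it loses asymptotically no information when the relevant features are hidden.

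**Private and noisy learning.** Edmonds et al. [3] characterize non-interactive agnostic learning under ordinary LDP by a factorization norm. Theorem 5.4 is a counterpart for threshold models under dLDP. Its duality between linear estimators and two-point bounds follows [10, 13]. Inverting attribute noise is a standard idea [14]. Recent work studies debiased training on privatized examples [15] and interactive vertical linear regression [16].

**Techniques.** Hiding one variable in each block is borrowed from the pattern matrix method [17]. Viewing the posterior of a private mechanism as a Santha–Vazirani source follows McGregor et al. [18]. Comparing channels by their $\chi^2$ divergences on all input pairs gives the "less noisy" order [19]. To our knowledge, the multiplicative comparison in Lemma A.1 is new.

## 9 Conclusion

With sufficiently many features, joint desensitization has asymptotically no advantage in information about a small unknown set of them. Randomized response on the threshold bits is consequently near-optimal for tree models. The price of one more level is $1+\kappa$ for a tree and $\kappa(1+\kappa)$ for least-squares boosting.

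## Appendix A: Proofs of Theorems

### A.1 Proof of Theorem 5.1

Call a positive function *admissible* if changing one coordinate from $v$ to $v'$ multiplies it by at most $e^{d(v,v')}$. Admissibility survives scaling, fixing coordinates, and summing over coordinates. A mechanism is $d$-private exactly when all its nonzero likelihood functions are admissible. An admissible function of $j$ coordinates with average $1$ takes values in $[e^{-j\Delta},e^{j\Delta}]$.

For an admissible distribution $\mu$ and a list of coordinates $S$, put
$$\ell^\mu_S(z)=m^{|S|}\mu(x_S=z).$$
This function is admissible and has average $1$. For a positive function $\ell$ on $[m]^k$, put
$$\Phi(\ell)=\frac{\langle\psi,\ell\rangle^2}{\langle Q,\ell\rangle},$$
where brackets denote sums. The functional $\Phi$ is homogeneous of degree one, and $I(W;Q,\psi)=\sum_o\Phi(W(o\mid\cdot))$.

Run $M$ on a uniform input. Let $p(o)$ be the output probability and $\mu^o$ the posterior, which is admissible. Bayes' rule gives $M_S(o\mid z)=p(o)\ell_S^{\mu^o}(z)$, so
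$$I(M_S;Q,\psi)=\sum_op(o)\,\Phi(\ell_S^{\mu^o}). \tag{2}$$

We decouple one block at a time. Let $\Omega$ consist of the $2m$ functions $1\pm\rho\mathbf 1_v$, $v\in[m]$. They are admissible and sum to $2m$. Put
$$\gamma=\kappa m^{7/2}e^{3\Delta}\sqrt{k/b}.$$

**Lemma A.1.** Let $\mu$ be an admissible distribution on blocks $j,\dots,k$. Fix a positive function $G$ on $[m]^{j-1}$ and a placement $S'$ in blocks $j+1,\dots,k$. Let $x$ be block $j$ drawn from $\mu$, and let $\mu^x$ be the conditional law of the later blocks. Put
$$\lambda_i(v)=m\,\mu(x_i=v\mid x_1,\dots,x_{i-1}),\qquad F_x(\lambda)=\Phi(G\otimes\lambda\otimes\ell_{S'}^{\mu^x}).$$
Then
$$\frac1b\sum_{i=1}^b\Phi(G\otimes\ell^\mu_{i,S'})\le\mathbb E_x\Big[\frac1b\sum_{i=1}^bF_x(\lambda_i)+\gamma\sum_{\omega\in\Omega}F_x(\omega)\Big].$$

*Proof.* Define
$$A_x(v)=\langle\psi,G\otimes\mathbf 1_v\otimes\ell_{S'}^{\mu^x}\rangle,\qquad B_x(v)=\langle Q,G\otimes\mathbf 1_v\otimes\ell_{S'}^{\mu^x}\rangle,$$
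so that $F_x(\lambda)=\langle A_x,\lambda\rangle^2/\langle B_x,\lambda\rangle$. Write
$$|B_x|=\sum_vB_x(v),\qquad\beta=\mathbb E|B_x|,\qquad H=\mathbb E\frac{\|A_x\|_2^2}{|B_x|}.$$

*Step 1: the functions in $\Omega$ control $H$.* We have $2\rho A_x(v)=\langle A_x,1+\rho\mathbf 1_v\rangle-\langle A_x,1-\rho\mathbf 1_v\rangle$. Cauchy–Schwarz gives
$$4\rho^2A_x(v)^2\le2|B_x|\big(F_x(1+\rho\mathbf 1_v)+F_x(1-\rho\mathbf 1_v)\big).$$
Hence
$$H\le\frac\kappa2\,\mathbb E\sum_{\omega\in\Omega}F_x(\omega). \tag{3}$$

*Step 2: replace the planted coordinate by its conditional law.* Since $\ell^\mu_{i,S'}=\mathbb E[m\mathbf 1_{x_i}\otimes\ell_{S'}^{\mu^x}]$, the $i$th term on the left of the lemma is $N_i^2/D_i$, where
$$N_i=\mathbb E\langle A_x,m\mathbf 1_{x_i}\rangle,\qquad D_i=\mathbb E\langle B_x,m\mathbf 1_{x_i}\rangle.$$
Define $\bar N_i$ and $\bar D_i$ in the same way, with $\lambda_i$ in place of $m\mathbf 1_{x_i}$. By Cauchy–Schwarz,
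$$\bar N_i^2/\bar D_i\le\mathbb EF_x(\lambda_i). \tag{4}$$

Both $m\mathbf 1_{x_i}$ and $\lambda_i$ have Euclidean norm at most $m$. Therefore $|N_i|,|\bar N_i|\le m\,\mathbb E\|A_x\|_2\le m\sqrt{\beta H}$.

Since $\lambda_i\ge e^{-\Delta}$, we have $\bar D_i\ge e^{-\Delta}\beta$. Also, $\ell^\mu_{i,S'}$ is at least $e^{-\Delta}$ times its average over its first coordinate. That average is $\mathbb E\ell_{S'}^{\mu^x}$, so $D_i\ge e^{-\Delta}\beta$. It follows that
$$\frac{N_i^2}{D_i}-\frac{\bar N_i^2}{\bar D_i}\le2me^\Delta\sqrt{H/\beta}\,|N_i-\bar N_i|+\frac{m^2e^{2\Delta}H}\beta|D_i-\bar D_i|. \tag{5}$$

*Step 3: the errors are small on average.* Put $\xi_i=m\mathbf 1_{x_i}-\lambda_i$. For fixed $v$, the variables $\xi_i(v)/m$ are martingale differences, each confined conditionally to an interval of length one.

For a unit vector $w\in\mathbb R^b$, let $Z=\sum_iw_i\xi_i(v)/m$. Hoeffding's lemma gives $\mathbb Ee^{tZ}\le e^{t^2/8}$. Averaging over $t\sim N(0,2)$ gives $\mathbb Ee^{Z^2}\le\sqrt2$.

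Let $\nu$ be the law of $x$ reweighted by $|B_x|/\beta$. This weight is at most $e^{2k\Delta}$, because $\ell_{S'}^{\mu^x}$ takes values in $[e^{-k\Delta},e^{k\Delta}]$. By Jensen's inequality, only the logarithm of this bound enters:
$$\mathbb E_\nu Z^2\le\ln\mathbb E_\nu e^{Z^2}\le2k\Delta+1\le ke^{2\Delta}.$$
Applying Cauchy–Schwarz and maximizing over $w$, we obtain, for every function $h(x)$,
$$\sum_i\big(\mathbb E_\nu[\xi_i(v)h]\big)^2\le m^2ke^{2\Delta}\,\mathbb E_\nu h^2 .$$

Now $N_i-\bar N_i=\beta\sum_v\mathbb E_\nu[\xi_i(v)A_x(v)/|B_x|]$, and the same identity holds for $D_i-\bar D_i$ with $B_x(v)$. We have $\mathbb E_\nu[\|A_x\|_2^2/|B_x|^2]=H/\beta$ and $\|B_x\|_2\le|B_x|$. Cauchy–Schwarz over $v$ therefore gives
$$\sum_i(N_i-\bar N_i)^2\le m^3ke^{2\Delta}\beta H,\qquad\sum_i(D_i-\bar D_i)^2\le m^3ke^{2\Delta}\beta^2 .$$
So the average of (5) over $i$ is at most
$$(2me^\Delta+m^2e^{2\Delta})\,m^{3/2}e^\Delta\sqrt{k/b}\;H\le\frac{2\gamma}\kappa H .$$
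Combining this with (3) and (4) proves the lemma. ∎

**Constructing the mechanisms.** Draw a uniform $x\in[m]^{kb}$ and an output $o\sim M(\cdot\mid x)$. Order the coordinates block by block. Let $\lambda_{j,i}$ be $m$ times the conditional law of $x_{j,i}$ given $o$ and all earlier coordinates. Form the list of admissible functions
$$\mathcal W_j=(\lambda_{j,i}/b)_{i\in[b]}\ \cup\ (\gamma\omega)_{\omega\in\Omega}.$$

Apply Lemma A.1 successively for $j=1,\dots,k$. At stage $j$, condition on $o$ and the earlier blocks, and take $G$ to be a product of members of $\mathcal W_1,\dots,\mathcal W_{j-1}$. By (2) and homogeneity,
$$\mathbb E_SI(M_S;Q,\psi)\le\mathbb E_{o,x}\sum_{w_1\in\mathcal W_1,\dots,w_k\in\mathcal W_k}\Phi(w_1\otimes\dots\otimes w_k). \tag{6}$$

The lists need not sum to constants, so we complete them. Put $\bar\lambda_j=b^{-1}\sum_i\lambda_{j,i}$ and $\eta_j=\|\bar\lambda_j-1\|_\infty$. If $\eta_j>0$, append the function $1+\eta_j/\rho-\bar\lambda_j$. Its values lie between $\eta_j(1/\rho-1)$ and $\eta_j(1/\rho+1)$. The ratio of these bounds is $e^\epsilon$, so the function is admissible.

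The list now sums to the constant
$$c_j=1+\eta_j/\rho+2m\gamma .$$
Dividing by $c_j$ gives the likelihood functions of a $d$-private mechanism $W_j$. Since $\Phi\ge0$, the right side of (6) is at most
$$\mathbb E\Big[\prod_jc_j\cdot I(W_1\otimes\dots\otimes W_k;Q,\psi)\Big].$$
Reweight the law of $(o,x)$ in proportion to $\prod_jc_j$. This defines the random tuple in the theorem, and it does not depend on $Q$ or $\psi$. It remains to bound $\mathbb E\prod_jc_j$ under the original law.

Write
$$\bar\lambda_j(v)-1=\frac1b\sum_i\big(m\mathbf 1[x_{j,i}=v]-1\big)-\frac1b\sum_i\big(m\mathbf 1[x_{j,i}=v]-\lambda_{j,i}(v)\big).$$
The first sum has independent centered terms, since $x$ is uniform. The second is a martingale given $o$. Each average is sub-Gaussian with variance proxy $m^2/(4b)$, so its $L^k$ norm is at most $m\sqrt{k/b}$. Summing over $v$ gives $\|\eta_j\|_{L^k}\le2m^2\sqrt{k/b}$. By Hölder's inequality,
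$$\mathbb E\prod_jc_j\le\big(1+2m^2\sqrt{\kappa k/b}+2m\gamma\big)^k\le\exp\big(2\kappa m^5e^{3\Delta}k^{3/2}/\sqrt b\big).\qquad∎$$

### A.2 Proof of Corollary 5.2

An admissible function of one bit is a nonnegative combination of $(1+\rho z)/2$ and $(1-\rho z)/2$. For a mechanism, each of the two coefficients sums to one over the outputs, by linear independence. So every private one-bit mechanism is a post-processing of randomized response, as observed in [4].

Apply Theorem 5.1 with $m=2$ and $\Delta=\epsilon$. Our choice of $b$ gives
$$\mathbb E_SI(M_S;Q,\psi)\le e^{0.64}I(\mathsf R;Q,\psi)\le2I(\mathsf R;Q,\psi).$$
Use this for each record and each label $y$, with $Q=D(\cdot,y)$ and $\psi=D'(\cdot,y)-D(\cdot,y)$. Summing over $y$ bounds the $\chi^2$ divergence of one desensitized record. Finally, $\mathrm{KL}\le\chi^2$, and KL is additive over records given $S$ and the public randomness. ∎

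### A.3 Proof of Theorem 5.4

**Upper bound.** For each $f\in\mathcal F$, take the estimator $g$ of Definition 5.3 with bias at most $\alpha/4$, applied to the released bits that $f$ reads. The variables $Y_ig(U_i)$ have second moment at most $V(\alpha/4)$, and their mean is within $\alpha/4$ of $\mathbb E[Yf(X)]$.

At the stated sample size, medians of means estimate all these correlations within $\alpha/2$, with probability at least $1-\alpha/2$. On this event, the classifier with the largest estimate has excess error at most $\alpha/2$. Its expected excess error is therefore at most $\alpha$.

**A dual witness.** Let $a=20\alpha$, and choose $f$ with $V:=V(f,a)=V(a)$. We may assume $V>0$. Every $g$ satisfies
$$\|\mathsf Rg-f\|_\infty+\frac aV\|\mathsf R(g^2)\|_\infty\ge a .$$
The left side is the maximum of
$$\langle\psi_0,f-\mathsf Rg\rangle+\frac aV\langle Q_0,\mathsf R(g^2)\rangle$$
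over $\|\psi_0\|_1\le1$ and distributions $Q_0$. This expression is convex in $g$ and affine in $(\psi_0,Q_0)$, which ranges over a compact convex set. Apply the minimax theorem and minimize the quadratic in $g$. We obtain $\psi_0,Q_0$ with
$$\beta_0:=\langle\psi_0,f\rangle\ge a+\frac V{4a}I(\mathsf R;Q_0,\psi_0).$$

Put $\psi=a\psi_0/(2\beta_0)$ and $Q=(Q_0+|\psi_0|/\|\psi_0\|_1)/2$. Then
$$|\psi|\le Q,\qquad\langle\psi,f\rangle=10\alpha,\qquad I_0:=I(\mathsf R;Q,\psi)\le\frac{2a^3}{\beta_0V}\le\frac{2a^2}V .$$

**The two-point argument.** Plant the distributions
$$D_\pm(z,y)=\tfrac12\big(Q(z)\pm y\psi(z)\big),\qquad D_0(z,y)=\tfrac12Q(z).$$
We have $\chi^2(\mathsf RD_\pm\|\mathsf RD_0)=I_0$. By Corollary 5.2, Pinsker's inequality and the triangle inequality, the total variation distance between the views under $D_+$ and $D_-$ is at most $2\sqrt{nI_0}$ on average over $S$.

For a fixed placement, every classifier has opposite correlations with the label under $D_+$ and $D_-$. Under each distribution, one of $\pm f$ has correlation $10\alpha$. So every output has excess error at least $5\alpha$ under one of the two. The two expected positive excess errors thus sum, on average over $S$, to at least $5\alpha(1-2\sqrt{nI_0})$.

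For a successful protocol this sum is at most $2\alpha$. Hence
$$n>\frac1{16I_0}. \tag{7}$$
Substituting the bound on $I_0$ completes the proof. ∎

### A.4 Upper Bounds in Theorem 5.5

Put $\Lambda=(1+\kappa)^L$. The number $N$ of cells satisfies $\ln(2N+1)\le CL\ln(rm)$.

**Lemma A.2.** Suppose adapted variables $Z_i(e)$ satisfy $|Z_i(e)|\le K|\tilde e(U_i)|$. Let $\delta_i(e)=Z_i(e)-\mathbb E_{i-1}Z_i(e)$. Then
$$\mathbb E\max_{\text{trees}}\ \sum_{\text{leaves }e}\Big|\frac1t\sum_{i\le t}\delta_i(e)\Big|\le K\sqrt{\frac{10\Lambda\ln(2N+1)}t},$$
where the maximum is over trees of depth at most $L$.

*Proof.* We use self-normalization, as in [20]. Put $M_e=\sum_i\delta_i(e)$ and $V_e=\sum_i(\delta_i(e)^2+\mathbb E_{i-1}\delta_i(e)^2)$. The inequality $e^{u-u^2/2}\le1+u+u^2/2$ shows that, for $\zeta>0$,
$$\mathbb E\exp(\pm\zeta M_e-\zeta^2V_e/2)\le1.$$
Hence $\mathbb E\max_e(\zeta|M_e|-\zeta^2V_e/2)_+\le\ln(2N+1)$.

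Also $\delta_i^2+\mathbb E_{i-1}\delta_i^2\le2Z_i^2+3\mathbb E_{i-1}Z_i^2$. By (1), the leaves of every tree therefore satisfy $\sum_eV_e\le5K^2t\Lambda2^{-L}$. A tree has at most $2^L$ leaves, so
$$\mathbb E\max_{\text{trees}}\sum_e|M_e|\le\frac{2^L\ln(2N+1)}\zeta+\frac52\zeta K^2t\Lambda2^{-L}.$$
Optimize over $\zeta$ and divide by $t$. ∎

**One tree.** Take $Z_i(e)=Y_i\tilde e(U_i)$ and $K=1$. The excess error of the maximizer is at most the largest error in estimating $\mathbb E[Yf(X)]$ over $\mathcal T_L$. Lemma A.2 gives the bound in (a).

**Boosting.** Let $Z_t(e)$ be the increment in Algorithm 2. Its conditional mean is $\mathbb E_{X,Y}[e(X)(f_t(X)-Y)]$. By (1), we may take $K=2\kappa^{L/2}$. Let $E_t$ be the maximum in Lemma A.2. Then $\mathbb EE_t\le A/\sqrt t$, where $A=C\sqrt{\kappa^L\Lambda L\ln(rm)}\ge1$.

Let $F_t=t^{-1}\sum_{i\le t}f_i$, and let $h_t$ be its excess risk over a minimizer $F^*\in\mathcal E_L$. For every tree $f$, the quantity $t^{-1}\sum_ef(e)G_t(e)$ is within $E_t$ of $\mathbb E_{X,Y}[(F_t-Y)f]$. Since $\mathcal E_L$ is the convex hull of $\mathcal T_L$, the choice of $f_{t+1}$ and convexity of the risk give
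$$2\mathbb E_{X,Y}[(F_t-Y)(f_{t+1}-F_t)]\le2\mathbb E_{X,Y}[(F_t-Y)(F^*-F_t)]+4E_t\le-h_t+4E_t .$$
Expanding the risk of $F_{t+1}=F_t+(f_{t+1}-F_t)/(t+1)$ yields
$$(t+1)h_{t+1}\le th_t+4E_t+\frac4{t+1}.$$
Since $h_1\le1$, summation gives $\mathbb Eh_{n+1}\le17A/\sqrt n$. This is the bound in (b). ∎

### A.5 Lower Bounds in Theorem 5.5

In this subsection, norms and inner products refer to the uniform distribution.

**The prior.** Take $J$ disjoint groups of $L$ bits and a number $a>0$ with $a^2JL\le c_0$, where $c_0$ is a small absolute constant. Let $A$ range over the nonempty subsets that lie within one group, and let $\chi_A$ be the parity on $A$. With independent uniform signs $\sigma_A$, put
$$g=\sum_A\sigma_Aa_A\chi_A,\qquad a_A^2=\frac{a^2\kappa^{|A|}}{J(\Lambda-1)}.$$
Then $\|g\|_2=a$ and $\mathbb E_\sigma\|g\|_4^4\le3a^4$. Hölder's inequality gives $\mathbb E_\sigma\|g\|_1\ge a/\sqrt3$.

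Write $g=\sum_{l\le J}g^l$ by groups, and call $\sigma$ *good* if $\sum_l\|g^l\|_\infty\le1/4$. This sum is a maximum of $2^{(L+1)J}$ Rademacher sums of variance $a^2$. So, for small $c_0$,
$$p_{\rm bad}\le2^{(L+1)J}e^{-1/(32a^2)}\le10^{-4}a^2 .$$

For good $\sigma$, we plant the following densities, with $y\in\{\pm1\}$.

- In (a), take $J=1$ and the density $1+yg$. Put $\Lambda_*=\Lambda$.
- In (b), add a further group of $L$ bits with parity $\chi$, and take the density $1+\chi\cdot(y/4+g)$. Put $\Lambda_*=J\kappa^L\Lambda$.

For bad $\sigma$, use the same densities with $g$ replaced by zero. All these densities are at least $1/2$, both before and after $\mathsf R$.

**The signs are hard to predict.** Flipping $\sigma_A$ between two good vectors changes the density by $\pm2a_A$ times a parity. This parity involves $|A|$ features in (a) and $L+|A|$ features in (b), and $\mathsf R$ multiplies it by $\rho$ once per feature. The $\chi^2$ divergence after $\mathsf R$ is therefore at most $16a^2/\Lambda_*$.

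Suppose that
$$n\le\Lambda_*/(10^4a^2). \tag{8}$$
Let $\mathcal O$ consist of the placement, the view and the learner's coins. For a uniform sign observed through laws $p$ and $q$, the mean square of the posterior mean is
$$\sum\frac{(p-q)^2}{2(p+q)}\le\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q).$$
Corollary 5.2 thus gives
$$\mathbb E\big(\mathbb E[\sigma_A\mid\mathcal O,\sigma_{-A}]\big)^2\le2p_{\rm bad}+32na^2/\Lambda_*\le0.01 .$$
Let $H$ be any function of the $JL$ bits that is determined by $\mathcal O$. Cauchy–Schwarz and Parseval's identity give
$$\mathbb E\langle H,g\rangle\le0.1\sum_Aa_A\big(\mathbb E\hat H(A)^2\big)^{1/2}\le0.1\,a\,\big(\mathbb E\|H\|_2^2\big)^{1/2}. \tag{9}$$
Completing the square, we also get $\mathbb E\|H-g\|_2^2\ge0.99a^2$.

**Part (a).** Let $H$ be the output classifier averaged over the fillers, so $|H|\le1$. For good $\sigma$, the Bayes classifier $\operatorname{sign}g$ belongs to $\mathcal T_L$, and the excess error is $(\|g\|_1-\langle H,g\rangle)/2$. This expression is at most $a$ for every $\sigma$. By (9), the average positive excess error is at least
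$$\tfrac12\big(a/\sqrt3-0.1a\big)-a\,p_{\rm bad}>a/5 .$$
Taking $a=5\alpha$ shows that (8) fails for every successful protocol.

**Part (b).** For good $\sigma$, the features have density $1+\chi g\in[3/4,5/4]$. The regression function is
$$\eta=\frac{\chi}{4(1+\chi g)}=\frac{\chi-g}{4(1-g^2)}.$$
The function $F=(\chi-g)/4$ is a combination of depth-$L$ trees of total weight at most $5/16$, so $F\in\mathcal E_L$. Moreover, $|F-\eta|\le g^2/3$.

We may clip the output $h$ to $[-1,1]$. Let $H$ be $-4$ times the average of $h$ over the fillers and the additional group. Jensen's inequality gives $\|h-F\|_2^2\ge\|H-g\|_2^2/16$. Therefore
$$\begin{aligned}\mathrm{Risk}(h)-\mathrm{Risk}(F)&\ge\tfrac34\|h-\eta\|_2^2-\tfrac54\|F-\eta\|_2^2\\&\ge\tfrac38\|h-F\|_2^2-2\|F-\eta\|_2^2\\&\ge\tfrac3{128}\|H-g\|_2^2-\tfrac29\|g\|_4^4 .\end{aligned}$$
We always have $\|H-g\|_2^2\le25$. So the average positive excess risk is at least
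$$\tfrac3{128}\big(0.99a^2-25p_{\rm bad}\big)-\tfrac23a^4\ge a^2/50 .$$

Take $a^2=60\alpha$ and $J=\lfloor c_0/(La^2)\rfloor\ge1$. The construction uses $L(J+1)\le1/\alpha$ bits. Since $a^2/50>\alpha$, inequality (8) must fail. This gives $n\ge c\kappa^L\Lambda/(L\alpha^2)$. ∎

### A.6 Proof of Corollary 6.1

A lower bound for a subclass also holds for the whole class, because predictors are unrestricted.

**(a)** A vote is a tree of depth at most $TL$, so (1) gives $V(0)\le\kappa^{TL}$. Also $\ln|\mathcal F|\le CT2^L\ln(rm)$. Theorem 5.4 gives the upper bound.

For the lower bound, let $f$ be the majority of $T$ parities on disjoint groups of $L$ bits. Its top Fourier coefficient has magnitude
$$2^{1-T}\binom{T-1}{(T-1)/2}\ge(2T)^{-1/2}.$$
If $\|\mathsf Rg-f\|_\infty\le20\alpha$, then the top coefficient of $g$ has magnitude at least $\rho^{-TL}(8T)^{-1/2}$. By Parseval's identity, $V(f,20\alpha)\ge\kappa^{TL}/(8T)$. Apply Theorem 5.4 to $\mathcal B=\{\pm f\}$.

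**(b)** We use the following consequence of [10, Theorem 3]. Fix a flip probability in $(0,1/2)$ and $\delta<1/3$. Estimating the probability of a given $k$-bit string to mean squared error $\delta^2$, under every distribution, requires $e^{\Omega(k^{1/3})}$ noisy samples.

Let $f$ be the $\pm1$-valued conjunction of $s-1$ bits, which is a tree with $s$ leaves. Put $\delta=20\alpha$, and let $g$ attain $V(f,\delta)$. Averaging $(1+g)/2$ over $\lceil V(f,\delta)/\delta^2\rceil$ samples achieves mean squared error at most $\delta^2$. Hence $V(f,\delta)\ge e^{\Omega(s^{1/3})}$, and Theorem 5.4 gives the lower bound.

The upper bound uses the complex-analytic method of [10, 11]. Now put $\delta=\alpha/(4s)$ and $\varphi_0=\min\{1,(\ln(1/\delta)/s)^{1/3}\}$. Let $h$ be the outer function on the unit disc with boundary modulus $\delta^{1-\pi/\varphi_0}$ on the arc $|\varphi|\le\varphi_0$ and $\delta$ elsewhere. Its log-modulus has mean zero, so we may take $h(0)=1$. For integers $w\ge0$,
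$$\mathbf 1[w=0]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{iw\varphi}h(e^{i\varphi})\,d\varphi .$$
Restricting the integral to the arc changes it by at most $\delta$.

Let $w$ count the violated literals of a leaf, and let $u_j$ be their noisy signs. An unbiased estimate of $e^{iw\varphi}$ is
$$\prod_j\Big(\frac{1+e^{i\varphi}}2+\frac{1-e^{i\varphi}}{2\rho}u_j\Big).$$
Each factor has squared modulus $1+(\kappa-1)\sin^2(\varphi/2)$. Substitute this estimate in the restricted integral and take the real part. This estimates the leaf indicator with bias at most $\delta$ and magnitude at most $\delta^{-\pi/\varphi_0}e^{\kappa s\varphi_0^2/8}$.

Summing over the leaves gives $V(\alpha/4)\le e^{O(s^{1/3}\ln^{2/3}s)}$. Since $\ln|\mathcal F|=O(s\ln(rm))$, Theorem 5.4 completes the proof. ∎

### A.7 Proof of Theorem 6.2

Put $q=e^{-\epsilon/2}$ and $w=\min\{m,1/\epsilon\}$. Global-map is $W(o\mid x)=q^{|x-o|}/Z_x$, where $Z_x\ge\sum_{0\le j<m}q^j\ge0.6w$. Define
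$$\psi_1=\frac{Z_1\delta_1-(q+q^{-1})Z_2\delta_2+Z_3\delta_3}N,$$
where $\delta_v$ is a point mass and $N\ge2.4w$ is chosen so that $\|\psi_1\|_1=1$.

Direct substitution shows that $W\psi_1$ vanishes except at $o=2$, where it equals $(q-q^{-1})/N$. Hence
$$I(W;|\psi_1|,\psi_1)=\frac{(q^{-1}-q)^2}{(3q+q^{-1})N}\le\frac{\epsilon^2}{6w}.$$

Let $f_1$ be the stump that equals $+1$ at $1$ and $-1$ elsewhere. Since $Z_3\le Z_2/q$,
$$\langle\psi_1,f_1\rangle\ge\frac{Z_1+qZ_2}{Z_1+(q+2/q)Z_2}\ge\frac{q^2}{q^2+2}\ge\frac17 .$$

Take $f=f_1^{\otimes L}\in\mathcal T_L$ and $Q=|\psi_1|^{\otimes L}$, keeping the other features constant. Let $\psi$ be the multiple of $\psi_1^{\otimes L}$ with $\langle\psi,f\rangle=10\alpha$. The assumption on $\alpha$ gives $|\psi|\le Q$. Since $I$ is multiplicative under tensor products,
$$I_0:=I(W^{\otimes L};Q,\psi)\le100\alpha^2\Big(\frac{49\epsilon^2}{6w}\Big)^L .$$
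The two-point argument of Appendix A.3 applies without planting, because each KL divergence is now at most $nI_0$. Inequality (7) proves the theorem. ∎
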